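# Short Proofs for a Continuation Method for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo and Mizuno approach the complementarity problem for a mapping $f:R^n\to R^n$ through the system
$$x_iy_i=\theta a_i\ \ (i=1,\dots,n),\qquad y=(1-\theta)f(x)+\theta b,\qquad (x,y)\ge 0,\quad 0<\theta\le 1,$$
where $a\ge0$ and $b>0$. We give short proofs of their main results.

1. If $f$ is $C^2$, in particular if it is affine, then for every $a$ and almost every $b$ the solutions connected to the starting point form a trajectory. If the trajectory is bounded, $\theta$ tends to zero along it.
2. The solution set is bounded for linear problems with an $L_*$-matrix, and for strictly feasible linear problems with a copositive-plus matrix.

The first proof applies Sard's theorem to a single $C^2$-mapping and needs no piecewise smooth theory. The second rests on one identity and needs no cases. It also shows that the rank-one modification originally made to a copositive-plus matrix can be omitted. Result 1 was originally stated for $C^1$-mappings. We show that this version is false for $n=3$ and $a=0$.

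## 1. Introduction

Inequalities between vectors are read componentwise. We write $e=(1,\dots,1)^T$, $X=\operatorname{diag}x$, $B=\operatorname{diag}b$ and $t^+=\max\{t,0\}$. The complementarity problem for $f:R^n\to R^n$ is

**CP[$f$]:** find $(x,y)\ge0$ with $y=f(x)$ and $Xy=0$.

For $f(x)=Mx+q$ it is denoted by LCP[$M,q$]. The problem is *feasible* if $y=f(x)$ for some $(x,y)\ge0$, and *strictly feasible* if this holds for some $(x,y)>0$. Two classes of matrices will concern us.

- $M$ is an *$L_*$-matrix* if each nonzero $d\ge0$ has an index $i$ with $d_i>0$ and $(Md)_i>0$.
- $M$ is *copositive-plus* if $d^TMd\ge0$ for all $d\ge0$, and equality for such a $d$ implies $(M+M^T)d=0$.

Fix $a\ge0$ and $b>0$, and let $S$ be the set of solutions $(x,y,\theta)$ of
$$Xy=\theta a,\qquad y=(1-\theta)f(x)+\theta b,\qquad (x,y)\ge0,\qquad 0<\theta\le1. \tag{1}$$
The only solution with $\theta=1$ is $(B^{-1}a,b,1)$. Let $T$ be its connected component in $S$. The method of Kojima, Megiddo and Mizuno [7] follows $T$ towards $\theta=0$, where the equations become those of CP[$f$]. It includes Lemke's method [8], for $a=0$, and an interior point method, for $a>0$.

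The main conclusion of [7] is that this method handles both matrix classes above. It consists of three theorems. Our numbering and comparisons refer to the September 1990 version of that paper.

**(a)** *For almost every $b$, the set $T$ is a piecewise $C^1$ trajectory, $C^1$ if $a>0$, along which $\theta\to0$ when $T$ is bounded* [7, Theorem 3.1]. The proof there uses Smale's regularization and then the theory of regular values of piecewise $C^1$-mappings on polyhedral subdivisions. The details of the second step are omitted.

**(b)** *If $f(x)=Mx+q$ with an $L_*$-matrix $M$, then $S$ is bounded* [7, Theorem 4.5]. The proof goes through a lemma on unbounded sequences in $S$. That lemma distinguishes whether $\theta$ tends to $1$ and, if it does, treats three possible behaviors of $(1-\theta)e^Tx$. Han [5] later bounded $T$ for a class of tensors that includes the $L_*$-matrices. He takes (a) from [7]. His estimate has $1-\theta$ in a denominator, so he too treats $\theta$ near $1$ separately.

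**(c)** *If $M$ is copositive-plus, LCP[$M,q$] is strictly feasible and $f(x)=(M+qq^T)x+q$, then $S$ is bounded* [7, Theorem 4.7]. The proof uses the same lemma and part of a second one.

Our purpose is to prove these theorems without the piecewise theory and without the case analysis. We obtain (b) and (c) as stated, and (c) also for the unmodified matrix $M$. We obtain (a), with a $C^1$ parametrization for every $a\ge0$, whenever $f$ is $C^2$. This covers all linear problems. The standing assumption in [7] is only that $f$ is $C^1$, but the regular value argument requires more smoothness, and Section 5 shows that (a) is false under that assumption.

Several ingredients are borrowed. Treating $b$ as the value of a mapping comes from [7] and belongs to the probability-one approach of [2]. Parametrizing a complementary pair by powers of the positive and negative parts of one variable is a device of Garcia and Zangwill [4], used for games by Herings and Peeters [6]. The way the two matrix classes exclude a direction of unboundedness goes back to Lemke [8] and Eaves [3]. Identity (3) below occurs in [5] and, summed over $i$, in [7]. What removes the cases here is to use the sign of its right-hand side before passing to any limit.

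## 2. Rewriting the artificial system

Put $z=y/\theta$ and $\lambda=(1-\theta)/\theta$. This is a smooth change of variables, with inverse $y=z/(1+\lambda)$, $\theta=1/(1+\lambda)$. It turns (1) into
$$Xz=a,\qquad (x,z)\ge0,\qquad z-\lambda f(x)=b,\qquad \lambda\ge0. \tag{2}$$
Each pair $(x_i,z_i)$ now lies on a curve independent of the parameter. The curve is a branch of a hyperbola if $a_i>0$, and the boundary of the nonnegative quadrant if $a_i=0$. Section 3 uses this form.

For Section 4, multiply the equation for $y_i$ in (1) by $x_i$. Every point of $S$ then satisfies
$$(1-\theta)\,x_if_i(x)=\theta\,(a_i-b_ix_i)\qquad(i=1,\dots,n). \tag{3}$$

## 3. Construction of the trajectory

Besides the implicit function theorem, we use two classical facts.

- *Sard's theorem* [10]. The critical values of a $C^k$-mapping $R^m\to R^n$ form a null set if $k\ge\max\{1,m-n+1\}$.
- *Classification of curves.* A connected one-dimensional $C^1$-manifold, possibly with boundary, is $C^1$-diffeomorphic to a circle or an interval. See the arc length argument in [9, Appendix].

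**Theorem 3.1.** *Let $f$ be $C^2$ and $a\ge0$. For almost every $b>0$ there is a $C^1$-mapping $s\mapsto(x(s),y(s),\theta(s))$ which is a homeomorphism of $(0,1]$ onto $T$ and has $\theta(1)=1$. Moreover, $\lim_{s\to0}\theta(s)=0$ if $T$ is bounded, or even if $T\cap\{\theta\ge\epsilon\}$ is bounded for each $\epsilon>0$.*

*Proof:* Parametrize the $i$th curve of Section 2 by
$$(x_i,z_i)=(\varphi_i(u_i),\psi_i(u_i))=\begin{cases}\big(\exp u_i,\ a_i\exp(-u_i)\big)&\text{if }a_i>0,\\[2pt] \big((u_i^+)^3,\ ((-u_i)^+)^3\big)&\text{if }a_i=0.\end{cases}$$
This is a $C^2$-mapping and a homeomorphism of $R$ onto the curve. Hence
$$P(u,\lambda)=\psi(u)-\lambda f(\varphi(u))$$
is a $C^2$-mapping $R^{n+1}\to R^n$. By (2), the $C^2$-mapping
$$(u,\lambda)\mapsto\Big(\varphi(u),\ \frac{\psi(u)}{1+\lambda},\ \frac1{1+\lambda}\Big) \tag{4}$$
takes $Z=\{(u,\lambda):P(u,\lambda)=b,\ \lambda\ge0\}$ homeomorphically onto $S$.

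By Sard's theorem, almost every $b>0$ is a regular value of $P$. Fix such a $b$. The set $Z$ has exactly one point with $\lambda=0$, given by $\psi(u)=b$. At that point $D_uP=\operatorname{diag}(\psi_i'(u_i))$ is nonsingular, because $\psi_i'\ne0$ wherever $\psi_i>0$. By the implicit function theorem, $Z$ is a one-dimensional manifold whose only boundary point is this one. The component containing it is therefore diffeomorphic to $(0,1]$. Composing with (4) gives the parametrization of $T$.

Since $T$ is closed in $S$, the set $T\cap\{\theta\ge\epsilon\}$ is closed in $R^{2n+1}$. If it is bounded, it is compact, and so is its preimage in $(0,1]$. Then $\theta(s)<\epsilon$ for all small $s$. ∎

## 4. Boundedness for the two classes of matrices

In this section $f$ is affine, and $a\ge0$ and $b>0$ are arbitrary. By (1), $y$ is bounded on any subset of $S$ on which $x$ is bounded. So every unbounded subset of $S$ contains a sequence $(x^p,y^p,\theta^p)$ with
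$$\nu_p=e^Tx^p\to\infty,\qquad x^p/\nu_p\to d,\qquad d\ge0,\quad e^Td=1. \tag{5}$$

**Theorem 4.1.** *If $f(x)=Mx+q$ and $M$ is an $L_*$-matrix, then $S$ is bounded.*

*Proof:* Otherwise take a sequence as in (5). If $d_i>0$, then $x_i^p\to\infty$, so the right-hand side of (3) is eventually negative. Hence $(Mx^p+q)_i<0$ for large $p$, and dividing by $\nu_p$ gives $(Md)_i\le0$ in the limit. This holds for every $i$ with $d_i>0$, which is impossible for an $L_*$-matrix. ∎

In the next theorem, $\rho=1$ gives the modified problem of [7] and $\rho=0$ gives the original one.

**Theorem 4.2.** *Let $M$ be copositive-plus, $\rho\ge0$, $N=M+\rho qq^T$ and $f(x)=Nx+q$.*

(i) *If* LCP[$M,q$] *is strictly feasible, then $S$ is bounded.*

(ii) *If* LCP[$M,q$] *is feasible, then $S\cap\{\theta\ge\epsilon\}$ is bounded for each $\epsilon>0$.*

*Proof:* Let $\hat y=M\hat x+q$ with $(\hat x,\hat y)\ge0$, and consider any sequence in $S$ satisfying (5). It suffices to show that $d^T\hat y=0$ and $\theta^p\to0$. The first is impossible if $\hat y>0$, and the second is impossible if all $\theta^p\ge\epsilon$.

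Sum (3) over $i$. The right-hand side is $\theta^p(e^Ta-b^Tx^p)$, which is negative for large $p$. For such $p$ we therefore have $\theta^p<1$, and with $t_p=\theta^p/(1-\theta^p)$,
$$(x^p)^TNx^p+q^Tx^p+t_p(b^Tx^p-e^Ta)=0,\qquad Nx^p+q+t_pb\ge0. \tag{6}$$
The inequality restates $y^p\ge0$. Since $(x^p)^TNx^p\ge0$, the equation gives
$$0<t_p\le\frac{-q^Tx^p}{b^Tx^p-e^Ta}\ \longrightarrow\ \frac{-q^Td}{b^Td}. \tag{7}$$
Thus $t_p$ is bounded and $q^Td\le0$.

Divide the two relations in (6) by $\nu_p^2$ and $\nu_p$, respectively. In the limit, $d^TNd=0$ and $Nd\ge0$. Both terms of $d^TNd=d^TMd+\rho(q^Td)^2$ are nonnegative, so $d^TMd=0$ and $Md=Nd\ge0$. As $M$ is copositive-plus, $M^Td=-Md\le0$. Consequently
$$0\le d^T\hat y=\hat x^TM^Td+q^Td\le q^Td. \tag{8}$$
Together with $q^Td\le0$, this yields $d^T\hat y=q^Td=0$. Now (7) gives $t_p\to0$, so $\theta^p\to0$. ∎

**Corollary 4.3.** *Let $f(x)=Mx+q$ and $a\ge0$. Suppose that $M$ is an $L_*$-matrix, or that $M$ is copositive-plus and* LCP[$M,q$] *is strictly feasible. Then, for almost every $b>0$, the set $T$ is a bounded trajectory with $\theta(s)\to0$ as $s\to0$. The pair $(x(s),y(s))$ has limit points as $s\to0$, and each of them solves* LCP[$M,q$].

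*Proof:* Combine Theorem 3.1 with Theorem 4.1, or with Theorem 4.2(i) for $\rho=0$, and pass to the limit in (1). ∎

## 5. Concluding remarks

The proofs of (a) for $C^2$-mappings, of (b) and of (c) are complete. They do not depend on the remarks below.

**(A)** Suppose, in Theorem 4.2, that LCP[$M,q$] is merely feasible. By part (ii) and Theorem 3.1, we still have $\theta(s)\to0$ for almost every $b$. A solution can then be extracted by the following argument from [7].

Take points of $T$ with $\theta^p\to0$. Since $x_i^py_i^p\to0$, we may pass to a subsequence for which $I=\{i:x_i^p\to0\}$ and $J=\{i:y_i^p\to0\}$ together contain all indices. The cone
$$C=\{y-Nx:\ (x,y)\ge0,\ x_I=0,\ y_J=0\}$$
is finitely generated, hence closed. The vectors $y^p-(1-\theta^p)Nx^p$ tend to $q$, and their distance from $C$ tends to zero. So $q\in C$, which gives a solution $(x,y)$ of LCP[$N,q$]. For $\rho=0$ nothing more is needed.

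For $\rho>0$, put $\kappa=1+\rho q^Tx$, so that $y=Mx+\kappa q$ and $0=x^TMx+\kappa q^Tx$. If $\kappa\le0$, then $q^Tx<0$ and both terms of this sum are nonnegative. Hence $\kappa=0$, $x^TMx=0$ and $Mx\ge0$. Then (8) holds with $x$ in place of $d$, contradicting $q^Tx<0$. So $\kappa>0$, and $(x,y)/\kappa$ solves LCP[$M,q$].

**(B)** In Theorem 3.1, $C^2$ cannot be replaced by $C^1$. A *triod* is a union of three arcs that share one endpoint, the center, and are otherwise disjoint. A set containing a triod is not homeomorphic to $(0,1]$. We use an example of Alberti, Bianchini and Crippa [1] in the following weak form:

> There is a $C^1$-mapping $g:R^3\to R^2$ such that $g^{-1}(\beta)$ contains a triod for every $\beta$ in a set of positive measure.

**Proposition 5.1.** *For $n=3$ and $a=0$ there is a $C^1$-mapping $f$ such that the set of $b>0$ for which $T$ contains a triod is not null.*

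*Proof:* Write points of $R^3$ as $(v,t)\in R^2\times R$. We first construct a $C^1$-mapping $G:R^3\to R^2$, numbers $L\ge\epsilon>0$ and a non-null set $E\subset[0,\epsilon]^2$ such that:

- $G(v,t)=v$ for $v\in[0,\epsilon]^2$ and $t\le0$;
- for each $\beta\in E$, the set $G^{-1}(\beta)$ contains a triod through $(\beta,0)$ on which $t\ge0$ and $v_1,v_2\le L$.

We repeatedly use the fact that if countably many sets cover a non-null set, one of them meets it in a non-null set.

For each triod of $g$, some plane on which one coordinate has a fixed rational value strictly separates the center from another point of the triod. Cut each arc at its first point on that plane, if it has one. There are countably many choices of plane and side. After a rigid change of coordinates we may therefore assume that, for a non-null set of $\beta$, the triod lies in $\{t\ge0\}$ and contains a point $(v_\beta,0)$.

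Sard's theorem applies to the $C^1$-mapping $g(\cdot,0):R^2\to R^2$, so we may assume that each $v_\beta$ is a regular point of it. Near a regular point, $g(\cdot,0)$ agrees with a $C^1$-diffeomorphism of the whole plane, obtained by cutting off its first-order Taylor remainder outside a small disc. Countably many such neighborhoods cover the regular points. We may thus assume that all $v_\beta$ lie in one open set $U$ on which $g(\cdot,0)$ equals a diffeomorphism $h$ of the plane. Define
$$G(v,t)=g\big(h^{-1}(v),(t^+)^2\big).$$
This mapping is $C^1$ and equals $v$ for $v\in h(U)$, $t\le0$. For each remaining $\beta$ we have $\beta=h(v_\beta)\in h(U)$, and $G^{-1}(\beta)\cap\{t\ge0\}$ contains a triod through $(\beta,0)$. Choose a closed axis-parallel square in $h(U)$ containing a non-null set of these $\beta$. Translate $v$ and the values of $G$ by the same vector so that the square becomes $[0,\epsilon]^2$. Finally, choose an integer $L\ge\epsilon$ that bounds $v_1,v_2$ on the triods of a non-null set $E$ of these values.

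Now let $\beta\in E$ and $\sigma>0$, and put
$$f(x)=-e-\big(G(x_3-x_1,\ x_3-x_2,\ x_3-L),\ 0\big),\qquad b=\sigma(1+\beta_1,\ 1+\beta_2,\ 1).$$
We follow solutions of (2) from the starting point. Since $f(0)=-e$, the pair $x=0$, $z=b-\lambda e$ is a solution for $0\le\lambda\le\sigma$. With $\lambda=\sigma$ fixed, the path continues through the solutions
$$x=\big((r-\beta_1)^+,\ (r-\beta_2)^+,\ r\big),\qquad z=\sigma\big((\beta_1-r)^+,\ (\beta_2-r)^+,\ 0\big),\qquad 0\le r\le L.$$
The final $x$ is the image of $(\beta,0)$ under the affine bijection
$$(v,t)\mapsto x=(L+t-v_1,\ L+t-v_2,\ L+t).$$
This bijection sends the whole triod to points $x\ge0$ with $b+\sigma f(x)=0$, which solve (2) with $z=0$ and $\lambda=\sigma$. Hence $T$ contains a triod. By Fubini's theorem and the change of variables $(\beta,\sigma)\mapsto b$, the vectors $b$ obtained in this way form a non-null set. ∎

We do not decide whether $C^1$ suffices in Theorem 3.1 under the additional assumption $a>0$.
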